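# Interactive Quantum Local Privacy against Entangled Curators Is Equivalent to Quantum Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Angrisani and Kashefi simulated noninteractive locally private measurements by quantum statistical queries, and left open the case of adaptive measurements on the same copy. We settle this case at the level of query complexity, within a much larger model. Each user holds a quantum state, all parties have quantum memory, and quantum messages travel in both directions for any number of rounds. Privacy is required against a curator who may be entangled with the data, a condition that private measurements satisfy automatically.

For $\varepsilon\le1$, every $\varepsilon$-private protocol with $n$ users of $q$ qubits each can be simulated within error $\beta$ by $\tilde O(\varepsilon^2nq^2/\beta^2)$ queries of tolerance $\tilde\Omega(\beta/(\varepsilon\sqrt{nq}))$. These bounds do not depend on the number of rounds or the size of the messages. When $\varepsilon\log(2q)$ is below a constant, the tolerance improves to $\Omega(\beta/(\varepsilon\sqrt n))$, which is optimal.

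## 1 Introduction

A quantum learner receives copies of an unknown state, for instance a superposition of labelled examples [1], and must infer something about it. When the copies belong to different individuals, privacy restricts what the learner may do with them. This paper determines, up to polynomial factors, what a learner can achieve by interacting with such individuals over quantum channels.

**Statistical query model.** A statistical query algorithm [2] sees its data only through approximate expectation values. In the quantum statistical query (QSQ) model [3], these are expectation values of bounded observables on one copy. The restriction is severe. Quadratic forms over $\mathbb F_2$ are learnable from polynomially many uniform quantum examples by single-copy measurements, but require exponentially many QSQs [4].

**Differential privacy.** Kasiviswanathan et al. [5] proved that local differential privacy and statistical queries give the same classical learning power. Angrisani and Kashefi [6] carried this over to quantum local differential privacy (QLDP). They simulate $n$ noninteractive private measurements within error $\beta$ by $O(ne^\varepsilon)$ queries of tolerance of order $\beta/n$. The revised version of their paper gives a simulation of one measurement at a time, which also handles adaptive measurements of fresh copies. In both versions the messages are classical and post-measurement states are discarded. Section 5 of the first version raises the possibility that reusing those states separates the two models.

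Private channels with quantum outputs were studied in [7]. Li, Guan and Ying [8] showed that such channels can be attacked through entanglement with the input, and introduced *entanglement-assisted* quantum differential privacy (EA-QDP) to prevent this. We use their notion. Bhalerao, Nuradha and Leditzky [9] showed that learning from the outputs of entanglement-breaking channels reduces to learning with unrestricted single-copy measurements.

**Our contribution.** We strengthen the equivalence of [6] in two ways.

1. *The model.* Theorem 2 covers every protocol in which each user satisfies EA-QDP against every curator. It allows repeated operations on one copy, two-way quantum communication and collective measurements. In particular, adaptive measurements on the same copy give no superpolynomial separation between users and queries.
2. *The tolerance.* Its dependence on the number of users improves from $1/n$ to the optimal $1/\sqrt n$.

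As a consequence, we also simulate private entanglement-breaking channels by QSQs under ordinary QLDP alone. For these channels this strengthens the reduction of [9].

Our results concern query complexity. Unlike the rejection sampler of [6], our simulator is always adaptive, need not be computationally efficient, and has a cost polynomial in $q$.

The main difficulty is that a quantum protocol has no transcript to sample, while the usual quantum cut-and-paste argument [10] accumulates error with the rounds. We use the noncommutative Grothendieck inequality to split the difference of two states into Fourier components. A spectral factorization then assembles these components into a fidelity bound whose errors telescope over time.

## 2 Preliminaries

We write $\mathbb I$ for the identity and $\|\cdot\|$ for the operator norm or the Euclidean norm. Identity tensor factors are usually omitted. Data registers have dimension $d=2^q$, with $q\ge1$. Throughout,
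$$h:=e^\varepsilon-1,\qquad \ell:=\tfrac32+\ln q .$$

### 2.1 Quantum computing

A *protocol* involves a curator and $n$ users, all with finite-dimensional registers. After purification, a user's *strategy* is a finite sequence of isometries $V_1,\dots,V_r$. The isometry $V_s$ takes her memory and an incoming message $I_s$ to a new memory and a reply $O_s$. Initially her memory is her data register $A$.

The curator applies isometries and exchanges messages with the users in a fixed order. He then measures his register to produce an output. A classical adaptive choice of speaker is covered by visiting all users in turn with a classical "pass" flag. The curator may distribute entanglement and forward messages between users.

We write $\operatorname{dist}(\rho,\sigma)$ for the trace distance between the curator's final states on inputs $\rho^{\otimes n}$ and $\sigma^{\otimes n}$.

We use the standard Choi representation of a strategy [11]. The *canonical curator* feeds half of a maximally entangled state $\Omega_{I_s'I_s}$ into each input and keeps $B_s=I_1'O_1\cdots I_s'O_s$. Let $\mathcal N_s$ be the resulting channel from $A$ to $B_s$. We call $\mathcal N=\mathcal N_r$ the user's *record channel*.

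Sending a register $S$ into $I_s$ is the same as applying $(\dim I_s)\langle\Omega|_{SI_s'}$ in this experiment. This operation touches only the curator's side, so it can be postponed to the end. Hence every curator determines a linear map $\Theta$ on the users' record registers, independent of the data, that turns the canonical experiments into the actual protocol. In particular, his final state is
$$\Theta\Big(\bigotimes_{i=1}^n\mathcal N^{(i)}(\rho)\Big)\Theta^\dagger. \tag{1}$$

### 2.2 Quantum statistical queries

An *observable* will mean a Hermitian $d\times d$ matrix of norm at most one.

**Definition 1** (QSQ oracle). *Given an observable $G$ and a tolerance $\tau$, the oracle $QSQ_\rho$ returns an arbitrary number within $\tau$ of $\operatorname{Tr}(G\rho)$.*

Up to a factor of two in the tolerance, this is the oracle of [6] for the POVM $(\mathbb I\pm G)/2$.

### 2.3 Quantum differential privacy

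**Definition 2** (Private channels [7, 8]). *A channel $\mathcal E$ on $A$ is $\varepsilon$-QLDP if $\mathcal E(\rho)\le e^\varepsilon\mathcal E(\sigma)$ for all states $\rho,\sigma$. It is $\varepsilon$-EA-QDP if*
$$(\mathrm{id}_R\otimes\mathcal E)(\omega)\le e^\varepsilon(\mathrm{id}_R\otimes\mathcal E)(\omega')$$
*for every reference system $R$ and all states $\omega,\omega'$ on $RA$ with $\omega_R=\omega'_R$.*

**Definition 3** (Private protocol). *A strategy is $\varepsilon$-private if, for every curator interacting with it alone, the channel from the data to the curator's final register is $\varepsilon$-EA-QDP. A protocol is $\varepsilon$-private if all its users' strategies are.*

By (1), a strategy is $\varepsilon$-private exactly when its record channel is $\varepsilon$-EA-QDP.

For classical messages, the reference system makes no difference. Each history $t$ of a user then corresponds to an effect $E_t$ on her data. Ordinary privacy says that $\lambda_t\mathbb I\le E_t\le e^\varepsilon\lambda_t\mathbb I$ for some $\lambda_t$. This implies
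$$\lambda_t\omega_R\le\operatorname{Tr}_A(E_t\omega)\le e^\varepsilon\lambda_t\omega_R,$$
and hence EA-QDP.

An $\varepsilon$-QLDP measurement is called *$\varepsilon$-trivial*. Suppose a user applies adaptively chosen $\varepsilon_j$-trivial measurements to the same copy, with $\sum_j\varepsilon_j\le\varepsilon$ on every history. Multiplying conditional probabilities shows that she is $\varepsilon$-private. Thus Definition 3 includes the extension proposed in [6]. It also includes the fresh-copy model of [6], with one user per oracle call.

### 2.4 Quantum PAC learning

For a concept $c:\{0,1\}^m\to\{0,1\}$ and a distribution $\mathcal X$, the quantum example is $\sum_x\sqrt{\mathcal X(x)}\,|x,c(x)\rangle$, so $q=m+1$. A learner with error $\alpha$ must output a hypothesis that disagrees with $c$ on a set of $\mathcal X$-measure at most $\alpha$. A QSQ learner queries the example state. A private learner is a private protocol whose users each hold one example.

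## 3 The equivalence

The first direction is known [5, 6]. We include it for completeness.

**Theorem 1** (Simulation of QSQ algorithms by private protocols). *An adaptive algorithm making $Q$ queries of tolerance $\tau$ can be simulated, with failure probability at most $\beta$, by $Q\lceil 2\ln(2Q/\beta)/(a\tau)^2\rceil$ users, where $a=\tanh(\varepsilon/2)$. Each user performs one two-outcome $\varepsilon$-trivial measurement.*

*Proof.* For a query $G$, fresh users measure $(\mathbb I\pm aG)/2$ and report the sign. This is $\varepsilon$-trivial because $(1+a)/(1-a)=e^\varepsilon$. The reports have mean $a\operatorname{Tr}(G\rho)$. Answer with their average divided by $a$, and apply Hoeffding's inequality and a union bound. □

For the converse, define
$$\kappa:=\begin{cases}26\,e^\varepsilon h\sqrt n&\text{if }\ell\sinh\varepsilon\le1/8,\\[2pt]
300\,\ell\, e^{7\varepsilon/2}h\sqrt{(q+1)n}&\text{otherwise.}\end{cases}$$

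**Theorem 2** (Simulation of private protocols by QSQ algorithms). *Let $\varepsilon>0$ and $\beta\in(0,1)$. For every $\varepsilon$-private protocol with $n$ users, there is an adaptive QSQ algorithm making*
$$Q=\lceil2q\kappa^2/\beta^2\rceil\quad\text{queries of tolerance}\quad\tau=\beta/(2\kappa)$$
*with the following property. For every $\rho$ and every valid oracle $QSQ_\rho$, it produces a classical description of a state $\hat\sigma$ with $\mathbb E\operatorname{dist}(\rho,\hat\sigma)\le\beta$.*

*In particular, running the protocol on $\hat\sigma^{\otimes n}$ reproduces its output distribution on $\rho^{\otimes n}$ within total variation distance $\beta$.*

The theorem rests on the following inequality.

**Proposition 1.** *For every $\varepsilon$-private protocol with $n$ users, every state $\sigma$ and every probability measure $\mu$ on states,*
$$\mathbb E_{\rho\sim\mu}\operatorname{dist}(\rho,\sigma)^2\le\kappa^2w^2,\qquad w^2:=\max_G\ \mathbb E_{\rho\sim\mu}\big[\operatorname{Tr}G(\rho-\sigma)\big]^2,$$
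*where the maximum is over observables.*

*Proof of Theorem 2 from Proposition 1.* We combine minimax with multiplicative weights, as Feldman [12] does for classical queries. The matrix update is the one used in online learning of quantum states [13].

Fix $\sigma$. The payoff $\kappa^2[\operatorname{Tr}G(\rho-\sigma)]^2-\operatorname{dist}(\rho,\sigma)^2$ is continuous, and $G$ and $\rho$ range over compact sets. Proposition 1 and the minimax theorem give a distribution $\nu_\sigma$ on observables such that
$$\operatorname{dist}(\rho,\sigma)^2\le\kappa^2\,\mathbb E_{G\sim\nu_\sigma}[\operatorname{Tr}G(\rho-\sigma)]^2\quad\text{for all }\rho. \tag{2}$$
Only $\mathbb E[G\otimes G]$ matters here, so $\nu_\sigma$ may be taken finitely supported. The algorithm is as follows.

1. Set $\sigma_1=\mathbb I/d$.
2. For $t=1,\dots,Q$, draw $G_t\sim\nu_{\sigma_t}$ and query it. Let $y_t$ be the answer minus $\operatorname{Tr}(G_t\sigma_t)$. Set $\sigma_{t+1}\propto\exp(\ln\sigma_t+y_tG_t)$.
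3. Output $\hat\sigma=\sigma_t$ for a uniformly random $t\in\{1,\dots,Q\}$.

Let $x_t=\operatorname{Tr}G_t(\rho-\sigma_t)$, so that $|x_t-y_t|\le\tau$. By the Golden–Thompson inequality and Hoeffding's lemma, the relative entropy satisfies
$$S(\rho\|\sigma_t)-S(\rho\|\sigma_{t+1})\ge y_t\operatorname{Tr}(G_t\rho)-\ln\operatorname{Tr}(\sigma_te^{y_tG_t})\ge x_ty_t-\frac{y_t^2}2\ge\frac{x_t^2-\tau^2}2 .$$
Since $S(\rho\|\sigma_1)\le\ln d$, we obtain $\sum_tx_t^2\le2\ln d+Q\tau^2$. Applying (2) conditionally on the past gives
$$\mathbb E\operatorname{dist}(\rho,\hat\sigma)^2\le\kappa^2\Big(\frac{2\ln d}Q+\tau^2\Big)\le\Big(\ln2+\frac14\Big)\beta^2\le\beta^2 .$$
The claims follow from Jensen's inequality and convexity of total variation distance. □

The rest of this section proves Proposition 1.

### 3.1 Likelihood operators

Fix $\sigma$, and give each user a purification of $\sigma$, which she keeps in her memory. Consider one user. Let $\Gamma_s$ be the pure state she shares with the canonical curator after $s$ replies, and let $M_s$ be the support of its marginal on her side. Then $M_0$ is one-dimensional.

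Contracting $|\Gamma_s\rangle=V_s|\Gamma_{s-1}\rangle|\Omega\rangle$ with vectors on $B_{s-1}I_s'$ shows that $V_s$ maps $M_{s-1}\otimes I_s$ into $M_s\otimes O_s$. We restrict $V_s$ accordingly. Against any curator, her memory therefore lies in $M_s$ after $s$ replies.

A *process* is a sequence $F=(F_s)_{s=0}^r$ of operators on the spaces $M_s$. Its *drift* is
$$\partial F_s:=V_s^\dagger(F_s\otimes\mathbb I_{O_s})V_s-F_{s-1}\otimes\mathbb I_{I_s}.$$
A *martingale* is a process with zero drift. Martingales form a linear space that contains the identity and is closed under adjoints. Algebraic operations on processes, and inequalities between them, are understood at each time $s$. Drifts of block matrices are taken blockwise.

The next lemma is a Radon–Nikodym representation in the sense of Arveson [14].

**Lemma 1.** *For an $\varepsilon$-private strategy there are operators $e^{-\varepsilon}\mathbb I\le K_s\le e^\varepsilon\mathbb I$ on $A\otimes M_s$ such that $L_s(Z):=\operatorname{Tr}_A[(Z\otimes\mathbb I)K_s]$ satisfies*
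$$\mathcal N_s(Z)=\operatorname{Tr}_{M_s}[L_s(Z)\Gamma_s] \tag{3}$$
*for every matrix $Z$. The process $L(Z)$ is a martingale, and $L_0(Z)=\operatorname{Tr}Z$. Moreover $L(\sigma)=\mathbb I$.*

*Proof.* Put $J=\mathcal N_s(\sigma)$. In Schmidt bases of $\Gamma_s$, we have $\operatorname{Tr}_{M_s}[F\Gamma_s]=J^{1/2}F^{\mathsf T}J^{1/2}$. This is a bijection from operators $F$ on $M_s$ to operators on $\operatorname{supp}J$.

The channel $\mathcal N_s$ is a marginal of the record channel, so it is $\varepsilon$-EA-QDP. Comparing a maximally entangled input with $(\mathbb I/d)\otimes\sigma$ gives
$$e^{-\varepsilon}\,\mathbb I\otimes J\le\sum_{x,y}|x\rangle\langle y|\otimes\mathcal N_s(|x\rangle\langle y|)\le e^\varepsilon\,\mathbb I\otimes J .$$
Conjugate the middle term by $\mathbb I\otimes J^{-1/2}$, and let $K_s$ be the full transpose of the result. It has the stated bounds and satisfies (3). The formulas for $L_0$ and $L(\sigma)$ follow by uniqueness.

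Finally, $\operatorname{Tr}_{O_s}\mathcal N_s(Z)=\mathcal N_{s-1}(Z)\otimes\mathbb I_{I'_s}/\dim I_s$. By (3), this says that
$$\operatorname{Tr}_{M_{s-1}I_s}\big[\partial L_s(Z)\,(\Gamma_{s-1}\otimes\Omega)\big]=0 .$$
The pure state $\Gamma_{s-1}\otimes\Omega$ has a full-rank marginal on $M_{s-1}I_s$. The same injectivity argument gives $\partial L_s(Z)=0$. □

Let $\Psi$ be the final vector of the whole protocol when all users hold $\sigma$. By (1) and (3), the curator's final state on $\rho^{\otimes n}$ is
$$\operatorname{Tr}_{\text{users}}\Big[\Big(\bigotimes_iL^{(i)}(\rho)\Big)|\Psi\rangle\langle\Psi|\Big]. \tag{4}$$
Whenever a process acts on $\Psi$, we mean its final value.

The following comparison does not depend on the number of rounds. The idea of following a tensor product of local operators through a protocol comes from Kitaev's coin-flipping bound; see [15].

**Lemma 2.** *Fix $\rho$. Suppose each user has processes $T,C,D$ with $T_0=1$ and $C_0=D_0=0$, such that*
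$$C\ge0,\qquad T^\dagger T\le L(\rho)-C,\qquad\begin{pmatrix}\partial D&\partial T\\ \partial T^\dagger&\partial C\end{pmatrix}\ge0 .$$
*Then $\operatorname{dist}(\rho,\sigma)^2\le4\mathcal V$, where $\mathcal V=\sum_i\langle\Psi|D^{(i)}|\Psi\rangle$.*

*Proof.* Put $\Phi=L(\rho)-C$ for each user. Consider the run on $\sigma$. After the $t$-th reply of the protocol, let $z_t$, $\phi_t$ and $\mathcal V_t$ be the expectations of the current values of
$$\bigotimes_iT^{(i)},\qquad\bigotimes_i\Phi^{(i)},\qquad\sum_iD^{(i)}.$$
The curator's operations do not change these numbers. Initially they equal $1$, $1$ and $0$.

Suppose user $i$ gives reply $t$. Let $x$ be the global vector just before she acts, and put $y=\bigotimes_{j\ne i}T^{(j)}x$. Then
$$z_t-z_{t-1}=\langle x|\partial T^{(i)}|y\rangle,\qquad\mathcal V_t-\mathcal V_{t-1}=\langle x|\partial D^{(i)}|x\rangle .$$
Since $\partial\Phi=-\partial C$ and $0\le T^\dagger T\le\Phi$, we also have
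$$0\le\langle y|\partial C^{(i)}|y\rangle\le\Big\langle x\Big|\,\partial C^{(i)}\otimes\bigotimes_{j\ne i}\Phi^{(j)}\Big|x\Big\rangle=\phi_{t-1}-\phi_t .$$
Positivity of the block matrix therefore gives
$$|z_t-z_{t-1}|^2\le(\mathcal V_t-\mathcal V_{t-1})(\phi_{t-1}-\phi_t).$$

Let $z$ and $\phi$ be the final values. They satisfy $|z|^2\le\|\bigotimes_iT^{(i)}\Psi\|^2\le\phi\le1$. Summing over $t$ with Cauchy–Schwarz yields
$$1-|z|^2\le2|1-z|\le2\sqrt{\mathcal V(1-\phi)}\le2\sqrt{\mathcal V(1-|z|^2)} .$$
Hence $1-|z|^2\le4\mathcal V$.

Let $(E_o)$ be any POVM on the curator's register, with outcome laws $p_\rho$ and $p_\sigma$. By Cauchy–Schwarz, the bound $T^\dagger T\le L(\rho)$, and (4),
$$|z|\le\sum_o\Big|\Big\langle\Psi\Big|E_o\otimes\bigotimes_iT^{(i)}\Big|\Psi\Big\rangle\Big|\le\sum_o\sqrt{p_\sigma(o)p_\rho(o)} .$$
Thus $\mathrm{TV}(p_\rho,p_\sigma)^2\le1-|z|^2\le4\mathcal V$. Choose a POVM attaining the trace distance. □

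### 3.2 Spectral factorization

To construct $T$, we need an approximate square root of $L(\rho)$ whose drift can be controlled. The control comes from the Schwarz inequality of Lieb and Ruskai [16], in the following form.

**Lemma 3.** *Let $R$ and $P$ be bounded block matrices of compatible sizes, possibly infinite, whose blocks are martingales. If $P\ge\gamma\mathbb I$ for some $\gamma>0$, then $\partial(R^\dagger P^{-1}R)\ge0$.*

*Proof.* Let $V$ act as $V_s$ on every block. For any vector $x$,
$$\langle Vx|R_s^\dagger P_s^{-1}R_s|Vx\rangle=\max_z\big\{2\operatorname{Re}\langle z|R_s|Vx\rangle-\langle z|P_s|z\rangle\big\}.$$
Restrict the maximum to vectors $z=Vz'$. By the martingale property, the restricted maximum is $\langle x|R_{s-1}^\dagger P_{s-1}^{-1}R_{s-1}|x\rangle$. □

Given operators $\Delta_0=\Delta_0^\dagger,\Delta_1,\dots,\Delta_q$ on a finite-dimensional space, put $\Delta_{-k}=\Delta_k^\dagger$, and put $\Delta_k=0$ for $|k|>q$. For $j,k\ge0$, define block columns $u,v$ and a block matrix $P$ by
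$$u_j=\Delta_j,\qquad v_j=\tfrac12\Delta_j+\sum_{k>j}\Delta_k,\qquad P_{jk}=(\delta_{jk}+\delta_{j0}\delta_{k0})\mathbb I+\Delta_{j-k}. \tag{5}$$
Only the first $q+1$ blocks of $u$ and $v$ can be nonzero. The next lemma adapts the Toeplitz proof of the operator Fejér–Riesz theorem; see [17].

**Lemma 4.** *Suppose $\Lambda(\theta):=\mathbb I+\sum_k\Delta_ke^{ik\theta}\ge\gamma\mathbb I$ for all $\theta$, where $\gamma>0$. Then $P\ge\gamma\mathbb I$, and*
$$T:=\mathbb I+v_0-u^\dagger P^{-1}v\quad\text{satisfies}\quad T^\dagger T\le\Lambda(0).$$

*Proof.* The matrix $P$ is the Toeplitz operator of $\Lambda$ plus a projection. By Parseval's identity it is bounded, and $P\ge\gamma\mathbb I$.

Let $a=P^{-1}u$. Define the square-integrable functions
$$H(\theta)=\mathbb I-\sum_{j\ge0}a_je^{ij\theta},\qquad F(\theta)=\Lambda(\theta)H(\theta).$$
The equation $Pa=u$ shows that the Fourier coefficients of $F$ satisfy $F_k=0$ for $k>0$ and $F_0=\mathbb I+a_0$. Its zeroth row and direct multiplication give, respectively,
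$$a_0=\tfrac12\Big(\Delta_0-\sum_{j\ge0}\Delta_j^\dagger a_j\Big),\qquad F_{-k}=\Delta_k^\dagger-\sum_{j\ge0}\Delta_{k+j}^\dagger a_j\quad(k\ge1).$$
So $F$ is a trigonometric polynomial. Summing its coefficients gives $F(0)=\mathbb I+v_0^\dagger-v^\dagger a=T^\dagger$.

Almost everywhere, $H^\dagger F=F^\dagger\Lambda^{-1}F$. The left side has no positive frequencies, and the right side is Hermitian. Both are therefore constant. The constant is $(\mathbb I-a_0^\dagger)(\mathbb I+a_0)$, and it equals its Hermitian part $\mathbb I-a_0^\dagger a_0\le\mathbb I$.

By continuity, $F^\dagger\Lambda^{-1}F\le\mathbb I$ also holds at $\theta=0$. Hence $\|T\Lambda(0)^{-1/2}\|\le1$, which is the claim. □

### 3.3 Proof of Proposition 1

We use the noncommutative little Grothendieck inequality of Pisier and Haagerup [18, Section 8]. It states that for every linear map $\mathcal T$ from the $d\times d$ matrices, with the operator norm, into a Hilbert space, there are states $f_1,f_2$ such that
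$$\|\mathcal TY\|^2\le\|\mathcal T\|^2\big(\operatorname{Tr}f_1Y^\dagger Y+\operatorname{Tr}f_2YY^\dagger\big)\quad\text{for all }Y.$$

**Step 1: the decomposition.** Write $X=\rho-\sigma$, and let $\mathcal TY=\operatorname{Tr}(YX)\in L^2(\mu)$. If $Y=G_1+iG_2$ with $G_1,G_2$ Hermitian, then $\|\mathcal TY\|^2=\|\mathcal TG_1\|^2+\|\mathcal TG_2\|^2$. Thus $\|\mathcal T\|^2\le2w^2$. Apply the inequality to $G_1$ and $G_2$ separately. With $f=(f_1+f_2)/2$, we get
$$\mathbb E_\mu|\operatorname{Tr}YX|^2\le2w^2\operatorname{Tr}f(Y^\dagger Y+YY^\dagger). \tag{6}$$

Put $\delta=e^{-2\varepsilon}/2$. For $0\le j<q$, let $\Pi_j$ be the spectral projection of $\sigma+\delta f$ for the interval $(2^{-j},2^{1-j}]$. Let $\Pi_q$ be its spectral projection for $[0,2^{1-q}]$. These projections sum to $\mathbb I$ and do not depend on $\rho$. The matrix $g=\sum_j2^{1-j}\Pi_j$ satisfies
$$\delta f\le g,\qquad\operatorname{Tr}g\le2(1+\delta)+2\le5. \tag{7}$$

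Let $N=\sum_jj\Pi_j$, and write $Z(\theta)=e^{-i\theta N}Ze^{i\theta N}$ for any matrix $Z$. Then
$$X(\theta)=\sum_{|k|\le q}X_ke^{ik\theta},\qquad X_k=\sum_j\Pi_jX\Pi_{j+k},$$
where projections with indices out of range are zero. Each $X_k$ is traceless, and $X_{-k}=X_k^\dagger$.

Fix a user and put $\Delta_k=L(X_k)$. These are martingales that start at zero. Define $u,v,\Lambda$ as in Section 3.2. Then $\Lambda(0)=L(\rho)$.

Since $\sigma+\delta f$ commutes with $N$, we have $\sigma-\sigma(\theta)=\delta(f(\theta)-f)$. By Lemma 1, $L$ maps every state into the operator interval $[e^{-\varepsilon}\mathbb I,e^\varepsilon\mathbb I]$. Therefore
$$\Lambda(\theta)=L(\rho(\theta))+\delta L(f(\theta)-f)\ge(e^{-\varepsilon}-\delta e^\varepsilon)\mathbb I=\tfrac12e^{-\varepsilon}\mathbb I. \tag{8}$$

Also, $\Lambda(\theta)-\mathbb I=L(\rho(\theta))-L(\sigma(\theta))$ has norm at most $2\sinh\varepsilon$. The block $v_j$ is the average of this function over $[-\pi,\pi]$ against the kernel $\frac12e^{-ij\theta}+\sum_{j<k\le q}e^{-ik\theta}$. The modulus of the kernel is at most $\frac12+\min\{q,\pi/|\theta|\}$, whose average is $\ell$. Hence
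$$\|v_j\|\le2\ell\sinh\varepsilon\le\ell e^\varepsilon. \tag{9}$$

**Step 2: nonnegative frequencies are small on $\Psi$.** Put $\eta=40e^{2\varepsilon}h^2w^2$. We claim that
$$\mathbb E_\mu\|u\Psi\|^2\le\eta,\qquad\mathbb E_\mu\|v_j\Psi\|^2\le\eta\quad(0\le j\le q). \tag{10}$$

For a matrix $Y$, let $Y^{(k)}=\sum_j\Pi_{j+k}Y\Pi_j$, so that $\operatorname{Tr}(YX_k)=\operatorname{Tr}(Y^{(k)}X)$. The components $Y^{(k)}$ are orthogonal for the Hilbert norm $\|Y\|_g^2=\operatorname{Tr}(gY^\dagger Y)$.

Let $Y'$ be any linear combination of components with $k\ge0$. The weights $2^{1-j}$ decrease with $j$, so $\operatorname{Tr}(gY'Y'^\dagger)\le\|Y'\|_g^2$. By (6) and (7),
$$\mathbb E_\mu|\operatorname{Tr}Y'X|^2\le(4w^2/\delta)\|Y'\|_g^2 .$$
By orthogonality, each of the quantities
$$\sum_{k\ge0}\mathbb E_\mu|\operatorname{Tr}YX_k|^2\qquad\text{and}\qquad\mathbb E_\mu\Big|\operatorname{Tr}Y\Big(\tfrac12X_j+\sum_{k>j}X_k\Big)\Big|^2 \tag{11}$$
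is at most $(4w^2/\delta)\|Y\|_g^2$.

Let $(e_p)$ be an orthonormal basis of the space containing $\Psi$. With $K$ the user's final operator from Lemma 1, define
$$Y_p=(\mathbb I_A\otimes\langle e_p|)(K-\mathbb I)(\mathbb I_A\otimes|\Psi\rangle).$$
These matrices do not depend on $\rho$. For traceless $Z$, we have $\|L(Z)\Psi\|^2=\sum_p|\operatorname{Tr}Y_pZ|^2$. Moreover,
$$\sum_pY_p^\dagger Y_p=\langle\Psi|(K-\mathbb I)^2|\Psi\rangle\le h^2\mathbb I_A,$$
so $\sum_p\|Y_p\|_g^2\le5h^2$. Summing the bounds on (11) over $Y=Y_p$ proves (10).

**Step 3: the case $\ell\sinh\varepsilon\le1/8$.** Here $\|v_0\|\le1/4$ by (9), and $L(\rho)=\mathbb I+v_0+v_0^\dagger$. Set
$$T=\mathbb I+v_0-2v_0^\dagger v_0,\qquad C=v_0^\dagger v_0,\qquad D=4C .$$
Since $\|\mathbb I-2v_0\|^2\le9/4$, expanding the product gives
$$T^\dagger T=L(\rho)-v_0^\dagger\big[4\mathbb I-(\mathbb I-2v_0)(\mathbb I-2v_0^\dagger)\big]v_0\le L(\rho)-C .$$
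The block matrix in Lemma 2 is $\left(\begin{smallmatrix}4&-2\\-2&1\end{smallmatrix}\right)\otimes\partial C$, which is positive by Lemma 3. Lemma 2 and (10) give
$$\mathbb E_\mu\operatorname{dist}(\rho,\sigma)^2\le16n\eta=640\,e^{2\varepsilon}h^2nw^2\le\kappa^2w^2 .$$

**Step 4: the remaining case.** We enlarge $\Lambda$ to create the slack $C$ required by Lemma 2. Let
$$c=\frac{e^{-3\varepsilon}}{8(q+1)\ell^2}.$$
Regard $v$ as a map from $M_s$ to $M_s^{q+1}$. By (9), $c\|v\|^2\le e^{-\varepsilon}/8$. On $M_s\oplus M_s^{q+1}$, define
$$\hat\Delta_1=\begin{pmatrix}\Delta_1&0\\ \sqrt c\,v&0\end{pmatrix},\qquad\hat\Delta_k=\begin{pmatrix}\Delta_k&0\\0&0\end{pmatrix}\quad(k\ge0,\ k\ne1).$$
Let $\hat\Lambda,\hat u,\hat v,\hat P$ be the corresponding objects of Section 3.2.

With $\gamma=e^{-\varepsilon}/2$, inequality (8) shows that the quadratic form of $\hat\Lambda(\theta)$ at $(y,z)$ is at least
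$$\gamma\|y\|^2-\sqrt\gamma\,\|y\|\|z\|+\|z\|^2\ge\tfrac\gamma2\big(\|y\|^2+\|z\|^2\big).$$
So Lemma 4 applies. It gives $\hat P^{-1}\le4e^\varepsilon\mathbb I$ and an operator $\hat T$ with $\hat T^\dagger\hat T\le\hat\Lambda(0)$.

Let $U$ and $W$ be the restrictions of $\hat u$ and $\hat v$ to the first summand. From (5),
$$U^\dagger U=u^\dagger u+c\,v^\dagger v,\qquad W^\dagger W=\big(1+\tfrac54c\big)v^\dagger v\le2v^\dagger v .$$
Both $\hat u$ and $\hat v$ vanish on the second summand. Hence the first component of $\hat T(y,z)$ is $Ty$, where
$$T=\mathbb I+v_0-U^\dagger\hat P^{-1}W .$$
Evaluating $\hat T^\dagger\hat T\le\hat\Lambda(0)$ at $(y,-\sqrt c\,vy)$ gives
$$T^\dagger T\le L(\rho)-c\,v^\dagger v .$$

Put $b=ce^{-\varepsilon}/8$ and define
$$C=b\,W^\dagger\hat P^{-1}W,\qquad D=b^{-1}U^\dagger\hat P^{-1}U .$$
Then $0\le C\le c\,v^\dagger v$, so $T^\dagger T\le L(\rho)-C$. All $\Delta_k$ vanish at time zero, so $T_0=1$ and $C_0=D_0=0$.

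Every block of $U$, $W$ and $\hat P$ is a martingale, and so is $\mathbb I+v_0$. Lemma 3, applied to $R=(b^{-1/2}U,\ -b^{1/2}W)$, gives
$$\begin{pmatrix}\partial D&\partial T\\ \partial T^\dagger&\partial C\end{pmatrix}=\partial(R^\dagger\hat P^{-1}R)\ge0 .$$
All hypotheses of Lemma 2 now hold. By (10) and $c(q+1)\le1$,
$$\mathbb E_\mu\langle\Psi|D|\Psi\rangle\le\frac{4e^\varepsilon}b\big(1+c(q+1)\big)\eta\le512(q+1)\ell^2e^{5\varepsilon}\eta .$$
Summing over the users,
$$\mathbb E_\mu\operatorname{dist}(\rho,\sigma)^2\le81920\,(q+1)\ell^2e^{7\varepsilon}h^2nw^2\le\kappa^2w^2 .$$
This proves Proposition 1 and completes the proof of Theorem 2. □

## 4 Implications for quantum local learning

Theorems 1 and 2 immediately give the equivalence for learning.

**Theorem 3.** *Fix a constant $\beta>0$, and let $1/\mathrm{poly}(m)\le\varepsilon\le O(\log m)$. A concept class on $\{0,1\}^m$ has an $\varepsilon$-private learner with error $\alpha$ and $\mathrm{poly}(m,1/\alpha)$ users if and only if it has an adaptive QSQ learner with error $\alpha$ whose query count and inverse tolerance are $\mathrm{poly}(m,1/\alpha)$. In each direction, the failure probability increases by at most $\beta$.*

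*The private learner may use any number of rounds and any amount of quantum communication. The statement holds both for a fixed distribution and for distribution-free learning.*

With [4], this shows that quadratic forms have no private learner with polynomially many users, even with unlimited quantum interaction.

**Optimality of the tolerance.** Let $\varepsilon\le1$, and let $Z$ be a nonidentity Pauli matrix. Consider the protocol that counts the positive reports of $n$ users who perform the measurement of Theorem 1 with $G=Z$. For $\tau\le1$, an oracle may answer identically on $\mathbb I/d$ and $(\mathbb I+\tau Z)/d$. The two binomial output laws are at distance $\Omega(\min\{1,\varepsilon\tau\sqrt n\})$, and a simulation within error $\beta$ forces this distance to be at most $2\beta$.

For $\beta$ below an absolute constant, every simulator therefore needs $\tau=O(\beta/(\varepsilon\sqrt n))$. Theorem 2 attains this bound when $\ell\sinh\varepsilon\le1/8$. For all $\varepsilon\le1$, it is within a factor $O(\ell\sqrt q)$.

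Proposition 1 also gives sample lower bounds directly.

**Corollary 1** (Purity testing). *Let $\varepsilon\le1$. The number of users that an $\varepsilon$-private protocol needs to distinguish every pure state from $\mathbb I/d$, with error at most $1/3$, is $\Omega(d/(\varepsilon^2q\ell^2))$ and $O(d/\varepsilon^2)$. If $\ell\sinh\varepsilon\le1/8$, it is $\Theta(d/\varepsilon^2)$.*

*Proof.* Take $\sigma=\mathbb I/d$ and let $\mu$ be the Haar measure on pure states. The variance of $\operatorname{Tr}(G\rho)$ is at most $\operatorname{Tr}(G^2)/(d(d+1))\le1/d$. Proposition 1 forces $\kappa^2\ge d/9$, which gives both lower bounds.

For the upper bound, let $G$ be a Haar-random conjugate of $Z$. For pure $\rho$, the variable $(1+\operatorname{Tr}G\rho)/2$ has law $\mathrm{Beta}(d/2,d/2)$, whose density is $O(\sqrt d)$. So $|\operatorname{Tr}G\rho|=\Omega(d^{-1/2})$ with probability at least $0.9$, whereas $\operatorname{Tr}G\sigma=0$. Round $G$ to a sufficiently fine finite net and apply Theorem 1. □

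The cost in Theorem 2 is polynomial in $e^\varepsilon$. This lets us simulate two kinds of protocols that need not be private in the sense of Definition 3. Part (a) below is a quantum counterpart of the relation between communication and statistical queries in [19].

**Corollary 2.** *The following protocols can be simulated within total variation distance $\beta$ by QSQ algorithms.*

*(a) Each user's reply registers contain at most $k$ qubits in total, while incoming messages and shared entanglement are unrestricted. The query count and inverse tolerance are $\mathrm{poly}(n,q,2^k,1/\beta)$.*

*(b) Each user receives one classical instruction, which selects an entanglement-breaking $\varepsilon$-QLDP channel, and sends back its output. The curator is adaptive and has unlimited quantum memory. The query count and inverse tolerance are $\mathrm{poly}(n,q,e^\varepsilon,1/\beta)$.*

*Proof.* Write $\preceq$ for the completely positive order. Call a strategy *$\lambda$-dominated* if its record channel satisfies $\mathcal N\preceq\lambda J\operatorname{Tr}(\cdot)$, where $J$ is the record state of a strategy that ignores the data.

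Let each such user switch to the data-independent strategy with probability $p=\beta/(3n)$. Her record channel then lies between $pJ\operatorname{Tr}(\cdot)$ and $\lambda J\operatorname{Tr}(\cdot)$, so she is $\ln(\lambda/p)$-private. The output law changes by at most $\beta/3$. Theorem 2 thus simulates any protocol with $\lambda$-dominated users within error $2\beta/3$, at cost $\mathrm{poly}(n,q,\lambda,1/\beta)$.

(a) Every positive operator $F$ on a space with a tensor factor $O$ satisfies $F\le(\dim O)\operatorname{Tr}_O(F)\otimes\mathbb I_O$. Apply this to the Choi matrices of $\mathcal N_r,\dots,\mathcal N_1$ in turn, using $\operatorname{Tr}_{O_s}\mathcal N_s=\mathcal N_{s-1}\otimes\mathbb I/\dim I_s$. It follows that the user is $4^k$-dominated by the strategy that sends maximally mixed replies.

(b) Let $\mathcal E$ be one of the channels, with output register $O$ restricted to the support of $\omega=\mathcal E(\mathbb I/d)$. We claim that for every integer $\lambda\ge1$ there is a channel $\mathcal E'$ with
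$$\mathcal E'\preceq\lambda\,\omega\operatorname{Tr}(\cdot),\qquad\tfrac12\|\mathcal E-\mathcal E'\|_\diamond\le\sqrt{h/\lambda}. \tag{12}$$
Given this claim, take $\lambda=\lceil9n^2h/\beta^2\rceil$ and replace every channel by its approximation. The output law changes by at most $\beta/3$, and every user becomes $\lambda$-dominated.

We prove (12) by convex splitting [20]. Fix a pure state $\psi_{RA}$ with $R\cong A$ and $\psi_R$ invertible. Put $\xi=(\mathrm{id}\otimes\mathcal E)(\psi)$ and $\zeta=\psi_R\otimes\omega$. Ordinary privacy gives $\operatorname{Tr}(F\xi)\le e^\varepsilon\operatorname{Tr}(F\zeta)$ whenever $F$ is a sum of tensor products of positive operators. Since $\xi$ is separable, we may take $F=\zeta^{-1/2}\xi\zeta^{-1/2}$. Thus
$$\operatorname{Tr}\big[(\xi\zeta^{-1/2})^2\big]\le e^\varepsilon .$$

On $R$ and $\lambda$ copies $O_1,\dots,O_\lambda$ of $O$, define
$$\bar\xi=\frac1\lambda\sum_{j=1}^\lambda\xi_{RO_j}\otimes\omega^{\otimes(\lambda-1)},\qquad\bar\zeta=\psi_R\otimes\omega^{\otimes\lambda}.$$
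In the expansion of $\operatorname{Tr}[(\bar\xi\bar\zeta^{-1/2})^2]$, each cross term equals $\lambda^{-2}$. The whole expression is therefore at most $1+h/\lambda$. The sandwiched Rényi divergence of order $1/2$ is at most that of order $2$ [21]. Hence the squared fidelity of $\bar\xi$ and $\bar\zeta$ is at least $1/(1+h/\lambda)$.

Purify $\bar\zeta$ by $\psi$ and $\lambda$ purifications of $\omega$. Purify $\bar\xi$ so that the purifying system holds the index $j$. By Uhlmann's theorem, an isometry on the purifying system maps the first vector to within trace distance $\sqrt{h/\lambda}$ of the second.

Let $\mathcal E'$ prepare the purifications of $\omega$, apply this isometry, measure $j$ and output $O_j$. Its error on $\psi$ is at most $\sqrt{h/\lambda}$. Outputting a fixed $O_j$ regardless of the measurement gives the constant channel $\omega\operatorname{Tr}(\cdot)$. So each of the $\lambda$ branches of $\mathcal E'$ is dominated by that channel, and $\mathcal E'\preceq\lambda\omega\operatorname{Tr}(\cdot)$.

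It remains to make $\mathcal E'$ independent of $\psi$. The channels satisfying this domination form a compact convex set. The error is continuous, and it is convex in $\mathcal E'$. It is concave in $\psi_A$, because a channel on the reference turns a purification of a mixture into a flagged mixture of purifications. Invertible marginals are dense, so the minimax theorem gives one $\mathcal E'$ that works for all $\psi$. This proves (12). □

## 5 Discussion and future work

Under EA-QDP, quantum memory, quantum messages and unlimited interaction reduce the number of users at most polynomially, compared with one private bit per user. The polynomial involves the number of qubits $q$. Some such dependence should be expected, since classical full and sequential interaction can be exponentially separated on very large data domains [22].

We do not know the optimal dependence on $q$. In particular, the factor $\ell\sqrt q$ in the tolerance at constant $\varepsilon$ may be removable. Our factorization also uses the two-sided operator bounds of pure privacy, so approximate privacy with unlimited interaction needs a further argument. Finally, the query distributions come from minimax, and it would be useful to identify classes of quantum protocols for which they can be sampled efficiently.
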